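# Maximum Likelihood Inference for Correlated Random Effects with a Fixed Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood (ML) estimation in linear mixed-effects models with a fixed number of large clusters. Chang, Huang and Ing obtained convergence rates for uncorrelated random effects and asymptotically orthogonal covariates, and left the removal of both restrictions open. We remove both. The random-effects covariance matrix may be unstructured and singular, and a covariate may carry both a fixed and a random effect. We give a necessary and sufficient condition on the cluster sizes for a Wishart limit, and the exact rate at which zero variances are estimated. We also give a necessary and sufficient condition for unpenalized ML to recover the rank of the covariance matrix. A finite-sample inequality extends the theory, for clusters of comparable sizes, to any number of clusters, to high dimensions, and to misspecified models.

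## 1. Introduction

Linear mixed-effects models are a standard tool for clustered data [9, 11]. Most large-sample theory for their covariance parameters lets the number $m$ of clusters diverge. This is true of the classical theory [14] and of results for growing cluster sizes [10, 13]. Ekvall and Bottai [6] and Shedden and Ekvall [16] obtain inference that remains valid near singular covariance matrices. Their results rest on a normal approximation to the score, which for clustered data again calls for many clusters.

Less is known when $m$ is fixed. Large-cluster inference from clusterwise least squares goes back to random coefficient regression [3, 8, 17]. In the balanced multivariate one-way layout, the ML estimator has a closed form [2], and asymptotics and rank tests have been developed for multivariate components of variance [1, 15]. Crainiceanu and Ruppert [5] treat a single variance component on the boundary.

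The closest work is that of Chang, Huang and Ing [4]. They assume a diagonal random-effects covariance matrix and asymptotically orthogonal covariates. If the random-effects covariates in cluster $i$ have squared norms of order $n_i^\ell$, their Theorem 1 gives

$$
\hat\sigma_k^2=\frac1m\sum_{i=1}^m b_{i,k}^2+O_p\Big(\frac1m\sum_{i=1}^m n_i^{-\ell/2}\Big)\ \text{ if }\sigma_k^2>0,
\qquad
\hat\sigma_k^2=O_p(n_{\max}^{-\ell})\ \text{ if }\sigma_k^2=0.
\tag{1.1}
$$

Their discussion poses two problems: unstructured covariance matrices, and general correlated covariates. The orthogonality assumption is restrictive, since it excludes a model with both a fixed and a random intercept.

We solve both problems and find that the answer differs from (1.1). To illustrate, take cluster sizes $n_1\ge\dots\ge n_m$ and $\ell=1$. Give each of $q$ random effects a fixed mean, and fit an unstructured covariance matrix whose true rank $r$ satisfies $1\le r<\min(q,m-1)$.

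- The ML estimator has its Wishart limit, with $m-1$ degrees of freedom, **if and only if** $\log n_1=o(n_{r+1})$.
- Under that condition, a zero variance is estimated at the exact rate $1/n_{r+1}$, which can be much slower than $1/n_{\max}$.
- Under the same condition, the estimator has rank exactly $r$ with probability tending to one **if and only if** $n_1/n_{r+2}\to\infty$.

We know of no earlier version of these thresholds. Our results contain Theorem 1 of [4] whenever $m$ is fixed, and also whenever $n_{\max}=O(n_{\min})$. They do not recover (1.1) when $m$ and $n_{\max}/n_{\min}$ both diverge.

Two devices in the proofs are borrowed. One is the fixed-point equation of the EM algorithm [11]. The other is the use of first-order optimality inequalities to bound errors coordinatewise, as is done for the Lasso [12].

Section 2 gives the model and the conditions, Section 3 the results, and Section 4 a discussion. All proofs are in the supplementary material that follows the references.

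## 2. Linear Mixed-Effects Models

Let

$$
y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad i=1,\dots,m,
\tag{2.1}
$$

where $X_i$ is $n_i\times p$, $Z_i$ is $n_i\times q$, and the vectors $b_i\sim N(0,\Sigma)$ and $\epsilon_i\sim N(0,v^2I)$ are all independent. Stacking gives $y=X\beta+Zb+\epsilon$, with $Z=\operatorname{diag}(Z_1,\dots,Z_m)$ and $N=\sum_in_i$. The matrix $X$ has full column rank.

The random effects are partitioned into blocks of sizes $q_1,\dots,q_J$. The matrix $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_J)$ ranges over the cone $\mathcal C$ of positive semidefinite matrices of this form. Thus $J=1$ is the unstructured model, and $J=q$ is the model of [4]. The true values are $\Sigma_0\in\mathcal C$ and $v_0^2>0$. Block $g$ is *active* if $\Sigma_{0,g}\ne0$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $^+$ for the Moore–Penrose inverse. Eigenvalues are ordered $\lambda_1\ge\lambda_2\ge\cdots$, and are zero beyond the dimension. A vector $x\in\mathbb R^{mq}$ is identified with the $m\times q$ array with rows $x_i'$. Its columns in block $g$ form $x^g$ and the others form $x^{-g}$; these are padded with zeros when used as elements of $\mathbb R^{mq}$.

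Put $D=\Sigma/v^2$, $G_i=Z_i'Z_i$ and $H=I_N+Z(I_m\otimes D)Z'$. Up to a constant, minus twice the profile log-likelihood is

$$
F(D,v^2)=N\log v^2+\Lambda(D)+v^{-2}\min_\beta\,(y-X\beta)'H^{-1}(y-X\beta),
\tag{2.2}
$$

where $\Lambda(D)=\sum_i\log\det(I+DG_i)$. An ML estimator is any measurable global minimizer $(\hat D,\hat v^2)$ over $\mathcal C\times(0,\infty)$, and $\hat\Sigma=\hat v^2\hat D$.

With $\Pi_X$ the orthogonal projector onto the column space of $X$, define

$$
K=Z'(I-\Pi_X)Z,\quad u=K^+Z'(I-\Pi_X)y,\quad R=|(I-\Pi_{(X,Z)})y|^2,\quad d=\operatorname{rank}(X,Z).
$$

Write $\langle x,z\rangle_K=x'Kz$ and $\|x\|_K^2=x'Kx$. We use the following conditions, in which $0<c\le1\le C$ do not depend on $N$.

**(B0)** We have $d<N$. For each block $g$ there is an $m\times s_g$ matrix $A_g$ of rank $s_g<m$ such that
$$\ker K=\mathcal N:=\{x:\text{for every }g,\ x^g=A_g\Gamma_g\text{ for some }\Gamma_g\}.$$

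**(B1)** There are numbers $t_1\ge\dots\ge t_m\ge1$, with $t_i\le n_i$, such that $ct_iI\preceq G_i\preceq Ct_iI$.

**(B2)** For all $x$, $\|x\|_K^2\ge c\|x\|_t^2$, where $\|x\|_t^2=\min_{z\in\mathcal N}\sum_it_i|x_i-z_i|^2$.

**(B3)** The quantities $m$ and $v_0$ and the number of active blocks are fixed, $t_m\to\infty$, and $\limsup d/N<1$. For the active blocks and for the block under study, $q_g$, $A_g$ and $\Sigma_{0,g}$ are fixed.

Condition (B0) describes the overlap of fixed and random effects. There is none if $s_g=0$. If each effect in block $g$ has a fixed mean, then $A_g=(1,\dots,1)'$, and further columns represent cluster-level covariates. Conditions (B1) and (B2) are eigenvalue bounds and require no orthogonality. Condition (B3) allows $p$ to be proportional to $N$ and the number of inactive blocks to diverge. Under (B0) and (B1), $R>0$ almost surely, so $F$ is coercive and an ML estimator exists.

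Two design quantities matter when the number of blocks grows. Let $\rho_g\in[0,1]$ be the smallest number such that $|\langle x^g,x^{-g}\rangle_K|\le\rho_g\|x^g\|_K\|x^{-g}\|_K$ for all $x$. Also let

$$
\kappa_g=t_m\sum_{h=1}^Jm_h^{1/2}\|(K^+)_{gh}\|,\qquad m_h=\min(m,q_h),\qquad q_*=\sum_hm_h .
$$

Conditions (A0)–(A3) of [4] imply (B0)–(B2) with $t_i=n_i^\ell$ and $s_g=0$. They also imply $d/N\to0$, $q\rho_g^2\to0$ and $\kappa_g=O(1)$; see Lemma 1.

The ML estimator will be compared with the sample covariance of the centered random effects,

$$
S_g=\frac1m\bar b^{g\prime}\bar b^g,\qquad \bar b^g=(I_m-\Pi_{A_g})b^g,\qquad S=\operatorname{diag}(S_1,\dots,S_J).
$$

The matrix $mS_g$ is Wishart with $m-s_g$ degrees of freedom and scale $\Sigma_{0,g}$. Almost surely its rank is

$$
r_g=\min(\operatorname{rank}\Sigma_{0,g},\,m-s_g).
$$

Finally, call cluster $i$ a *pivot* for block $g$ if row $i$ of $A_g$ is not in the span of the preceding rows. Let $k_1<\dots<k_{m-s_g}$ be the clusters that are not pivots, and set

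$$
\tau_{g,j}=t_{k_j},\qquad \tau_{g,0}=t_1,\qquad \tau_{g,m-s_g+1}=1.
$$

If the first $s_g$ rows of $A_g$ are linearly independent, then $\tau_{g,j}=t_{s_g+j}$ for $1\le j\le m-s_g$.

## 3. Asymptotic Properties

### 3.1. Asymptotics under correct specification

Our only restriction on imbalance is

$$
\log t_1=o(\tau_{h,r_h})\quad\text{for every active block }h.
\tag{3.1}
$$

**Theorem 1.** *Assume (2.1), (B0)–(B3) and (3.1). Let $g$ be a block with $q\rho_g^2=O(1)$, which is automatic if $q$ is bounded. Write $r=r_g$ and $\tau_j=\tau_{g,j}$. Every ML estimator satisfies the following.*

*(i) $\hat v^2=(1-d/N)v_0^2+O_p(N^{-1/2}+q/N)$. If $q=o(N^{1/2})$, then*
$$(N-d)^{1/2}\Big(\frac{N\hat v^2}{N-d}-v_0^2\Big)\xrightarrow{d}N(0,2v_0^4).$$

*(ii) $\hat\Sigma_g=S_g+O_p(t_m^{-1/2})$.*

*(iii) $\xi'\hat\Sigma_g\xi=O_p(1/\tau_r)$ for every unit vector $\xi$ with $\Sigma_{0,g}\xi=0$.*

*(iv) $\lambda_{r+1}(\hat\Sigma_g)=O_p(1/t_1)$. If $t_1/\tau_{r+1}\to\infty$, then $\mathrm P(\operatorname{rank}\hat\Sigma_g=r)\to1$.*

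In the model of [4] we have $s_g=0$ and $r_g\le1$, so $\tau_{g,r_g}=t_1$. Condition (3.1) then holds automatically, and (ii)–(iii) reduce to (1.1). In general, neither the condition nor the slower rate can be avoided.

**Theorem 2.** *Assume (2.1) and (B0)–(B3), with $q$, the partition and all $A_h$ fixed. Use the notation of Theorem 1.*

*(i) $\hat\Sigma$ converges in distribution to $S$ if and only if (3.1) holds. If $(\log t_1)/\tau_{h,r_h}\to\infty$ for some active $h$, then $\min_{h\text{ active}}\lambda_{r_h}(\hat\Sigma_h)\xrightarrow{p}0$.*

*(ii) Suppose that (3.1) holds, $r\ge1$, $|\xi|=1$ and $\Sigma_{0,g}\xi=0$. Then for every $M$,*
$$\liminf \mathrm P(\tau_r\,\xi'\hat\Sigma_g\xi>M)>0.$$

*(iii) Suppose that (3.1) holds and $r<\min(q_g,m-s_g)$. If $t_1=O(\tau_{r+1})$, then for every $M$,*
$$\liminf\mathrm P\{t_1\lambda_{r+1}(\hat\Sigma_g)>M\}>0.$$
*Hence $\mathrm P(\operatorname{rank}\hat\Sigma_g=r)\to1$ if and only if $t_1/\tau_{r+1}\to\infty$.*

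These thresholds have a geometric explanation. The fixed effects and an $r$-dimensional subspace can interpolate the pivots and the $r$ largest remaining clusters. The smallest of those $r$ clusters determines how accurately the subspace is located. An extra dimension costs about $\log(t_1/\tau_{r+1})$ in the determinant but improves the fit by only $O_p(1)$. Dropping a true dimension saves an amount of order $\log t_1$ and loses an amount of order $\tau_r$.

The next result is deterministic and holds for all $m$, $p$ and $q$. Call $(\hat D,\hat v^2)$ *stationary* if no feasible directional derivative of $F$ is negative there. Every local maximizer of the likelihood is stationary.

**Theorem 3.** *Assume (B0)–(B2). For every $y$, every stationary point, every block $g$ and every unit vector $\xi$,*

$$
\Big|(\xi'\hat\Sigma_g\xi)^{1/2}-\frac{|u^g\xi|}{\sqrt m}\Big|\le\frac{\hat v}{\sqrt{t_m}}\Big\{\kappa_g\Big(\frac{Ct_1}{t_m}\Big)^{1/2}+c^{-1/2}\Big\},
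\tag{3.2}
$$

$$
0\le N\hat v^2-R\le\hat v^2mq_*\Big(1+\frac{Ct_1}{ct_m}\Big).
\tag{3.3}
$$

**Corollary 1.** *Assume (2.1), (B0)–(B2) and*

$$
t_1=O(t_m),\qquad\kappa_g=O(1),\qquad mq_*/N\to0.
\tag{3.4}
$$

*For any measurable choice of stationary point,*

$$
\mathrm E\big\{(\xi'\hat\Sigma_g\xi)^{1/2}-(\xi'S_g\xi)^{1/2}\big\}^2=O(v_0^2/t_1),
$$

*uniformly over $\beta$, $\Sigma_0\in\mathcal C$, $v_0$ and unit vectors $\xi$.*

Thus, for comparable cluster sizes, both rates in (1.1) follow from one bound on standard deviations. That bound also covers variances tending to zero at any speed.

By (A.1) below, $\kappa_g\le c^{-1}\sum_hm_h^{1/2}$. Hence $\kappa_g$ is bounded if $q$ is bounded, or if $m$ and $J$ are. In particular, for an unstructured model with fixed $m$ and comparable cluster sizes, Corollary 1 places no restriction on $p$ and $q$ beyond (B0)–(B2). In [4], both must be $o(n_{\min}^{1/2})$.

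**Theorem 4.** *Let $|\xi|=1$, $\sigma^2=\xi'\Sigma_{0,g}\xi>0$ and $\hat\sigma^2=\xi'\hat\Sigma_g\xi$. Assume either the conditions of Theorem 1 with $\xi$ fixed, or those of Corollary 1 with $t_1\sigma^2/(mv_0^2)\to\infty$. Then the interval*

$$
\Big(\frac{m\hat\sigma^2}{\chi^2_{m-s_g,\,1-\alpha/2}},\ \frac{m\hat\sigma^2}{\chi^2_{m-s_g,\,\alpha/2}}\Big)
$$

*covers $\sigma^2$ with probability tending to $1-\alpha$. Here $\chi^2_{k,a}$ is the $a$-quantile of $\chi^2_k$.*

For $s_g=0$ and $q_g=1$, this is the interval of [4]. The degrees of freedom matter. With $m=2$ and a fixed intercept, a nominal 95% interval for the intercept variance based on $m$ degrees of freedom has limiting coverage of about 0.82.

**Example 1.** Consider

$$y_{ij}=\beta_1+\beta_2x_{ij}+b_{i1}+b_{i2}x_{ij}+\epsilon_{ij},$$

with $m\ge3$ fixed, $n_1\ge\dots\ge n_m\to\infty$, and the eigenvalues of $G_i/n_i$ bounded away from zero and infinity. Here $\|x\|_K^2=\min_\beta\sum_i(x_i-\beta)'G_i(x_i-\beta)$, so (B0)–(B2) hold with $t_i=n_i$ and $A_1=(1,\dots,1)'$.

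Fit an unstructured $\Sigma$ when the true intercept variance is positive and the true slope variance is zero. The Wishart limit holds exactly when $\log n_1=o(n_2)$. In that case the slope variance is estimated at the exact rate $1/n_2$. The fitted matrix is then singular with probability tending to one exactly when $n_1/n_3\to\infty$.

### 3.2. Asymptotics under misspecification

Theorem 3 assumes no model for $y$, so it also covers omitted effects that are correlated with the fitted ones.

**Theorem 5.** *Assume (B0)–(B2) and (3.4) for the fitted model. Let $y=\mu+\epsilon$, where $\epsilon\sim N(0,v_0^2I)$, $v_0$ is fixed, and $\mu$ is any random vector independent of $\epsilon$. Define $u_\mu$ and $R_\mu$ by substituting $\mu$ for $y$ in $u$ and $R$. If $R_\mu=O_p(N)$, then every stationary point satisfies*

$$
\hat v^2=\Big(1-\frac dN\Big)v_0^2+\frac{R_\mu}N+O_p\Big(N^{-1/2}+\frac{mq_*}N\Big),
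\qquad
(\xi'\hat\Sigma_g\xi)^{1/2}=\frac{|u_\mu^g\xi|}{\sqrt m}+O_p(t_1^{-1/2})
$$

*for each nonrandom unit vector $\xi$.*

Omitted effects therefore enter $\hat\Sigma$ through their least squares coefficients on the fitted design, and enter $\hat v^2$ through their residuals. Lemma 1 of [4] gives these limits for $m=1$ and $p=q=2$. Theorem 5 gives the general form asked for there, for comparable cluster sizes.

## 4. Discussion

With few clusters, ML estimates the sample covariance of the realized random effects, after the fixed effects have used $s_g$ degrees of freedom. Correlation among the covariates does not change this. For unstructured covariance matrices, however, the rank interacts with the ordered cluster sizes. In particular, rank consistency can result from imbalance alone, without a penalty.

Three limitations remain. When $m$ and $t_1/t_m$ both diverge, Theorem 3 applies but we do not obtain sharp rates. Theorem 1 keeps the size of the block under study fixed. Condition (B0) requires all effects within a block to share the same cluster-level design.

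# Supplementary Material

Appendix A states four lemmas, Appendix B proves the results of Section 3, and Appendix C proves the lemmas.

## A. Auxiliary Lemmas

Let $\eta$ be the largest absolute cosine between two distinct columns of $(X_i,Z_i)$, maximized over $i$. We read the remainders in (A0)–(A3) of [4] as uniform in their indices. Those conditions then imply the hypotheses of the first lemma.

**Lemma 1.** *Let $J=q$, $n_1\ge\dots\ge n_m$ and $\nu,\ell\in(0,1]$. Suppose that the columns of $X_i$ and $Z_i$ have squared norms of exact orders $n_i^\nu$ and $n_i^\ell$, uniformly. Suppose also that $p+q=o(n_m^{1/2})$ and $(p+q)\eta\to0$. Then (B0)–(B2) hold for large $N$ with $t_i=n_i^\ell$ and $s_g=0$. Moreover, $(p+mq)/N\to0$, $q\rho_g^2\to0$ and $\kappa_g=O(1)$.*

From now on, assume (B0)–(B2). We have $K\preceq\operatorname{diag}(G_i)$, $K\mathcal N=\{0\}$ and $\|x\|_t^2=\sum_g\|x^g\|_t^2$. Therefore

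$$
\begin{gathered}
c\|x\|_t^2\le\|x\|_K^2\le C\|x\|_t^2,\qquad
\max(\|x^g\|_K^2,\|x^{-g}\|_K^2)\le(C/c)\|x\|_K^2,\\
t_m|x|^2\le\|x\|_t^2\ \text{ for }x\in\mathcal N^\perp,\qquad \|K^+\|\le1/(ct_m).
\end{gathered}
\tag{A.1}
$$

Set $\pi_D(x)=\sum_ix_i'D^+x_i$ if every $x_i$ lies in the range of $D$, and $\pi_D(x)=\infty$ otherwise. Define

$$
Q(D)=\min_x\{\|x-u\|_K^2+\pi_D(x)\}.
$$

**Lemma 2.** *The minimum over $\beta$ in (2.2) equals $R+Q(D)$. At a stationary point, let $\tilde b$ attain $Q(\hat D)$, and put $w=K(u-\tilde b)$ and $W_i=(\hat D+G_i^{-1})^{-1}$. Then $w,\tilde b\in\mathcal N^\perp$, $\tilde b^g=w^g\hat D_g$, and*

$$N\hat v^2=R+Q(\hat D),\tag{A.2}$$

$$\Delta_g:=\sum_i(W_i)_{gg}-\hat v^{-2}w^{g\prime}w^g\succeq0,\qquad\Delta_g\hat D_g=0,\tag{A.3}$$

$$0\preceq\hat\Sigma_g-\frac1m\tilde b^{g\prime}\tilde b^g\preceq\frac{\hat v^2}{ct_m}I.\tag{A.4}$$

For a single block and $a>0$, write $\Lambda_a(D_g)=\sum_i\log\det(I+at_iD_g)$.

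**Lemma 3.** *Let $D^0$ be $D$ with block $g$ replaced by zero. Then*
$$\Lambda_c(D_g)\le\Lambda(D)-\Lambda(D^0)\le\Lambda_C(D_g).$$
*Consequently, $\sum_g\Lambda_c(D_g)\le\Lambda(D)\le\sum_g\Lambda_C(D_g)$.*

The last lemma concerns one block, whose index we suppress. Row $k_j$ of $A$ is a unique linear combination $\sum_i\gamma_{ji}A_{i\cdot}$ of the pivot rows with $i<k_j$. Define the $(m-s)\times m$ matrix $L$ by

$$(Lx)_j=x_{k_j}-\sum_i\gamma_{ji}x_i.$$

Its kernel is the column space of $A$, and its columns $k_1,\dots,k_{m-s}$ form the identity matrix. For $1\le k\le\min(q_g,m-s)$, let $B_k(z)$ consist of the first $k$ rows of $Lz$, and let $\varsigma_k(z)$ be its $k$th singular value. Put

$$\Psi(D,x;z)=\|x-z\|_t^2+\pi_D(x),\qquad\mathcal T=\sum_i\log t_i.$$

**Lemma 4.** *Let $x,z$ be $m\times q_g$ arrays and let $D\succeq0$ be $q_g\times q_g$, with $\Psi=\Psi(D,x;z)<\infty$.*

*(i) $\|x\|_t^2\le\sum_{j=1}^{m-s}\tau_j|(Lx)_j|^2\le|L|^2\|x\|_t^2$.*

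*(ii) $\varsigma_k(z)^2\le|L|^2\{\lambda_k(D)+1/\tau_k\}\Psi$.*

*(iii) Suppose that $\varsigma_k(z)>0$. Let $\Pi$ project onto the row space of $B_k(z)$, and let $\hat\Pi$ project onto the span of $k$ leading eigenvectors of $D$. Then*
$$\varsigma_k(z)^2\|\Pi-\hat\Pi\|^2\le|L|^2\{\lambda_{k+1}(D)+1/\tau_k\}\Psi.$$

*(iv) Assume (B3) and (3.1), and let $M\ge1$. There is a constant $M'$ such that, for all large $N$,*
$$\Lambda_c(D)+\Psi/M\ge r\mathcal T+\log\{1+ct_1\lambda_{r+1}(D)\}-M'$$
*simultaneously for all $D,x,z$ with $\varsigma_r(z)\ge1/M$. If $r=0$, no condition on $z$ is needed.*

Under (B3), if $r\ge1$, then $B_r(\bar b^g)=B_r(b^g)$ is a Gaussian matrix whose law does not depend on $N$. Its row covariance is nonsingular and its column covariance has rank at least $r$. Hence $\varsigma_r(\bar b^g)>0$ almost surely, and the rows of $B_r(\bar b^g)$ span the range of $S_g$.

## B. Theoretical Proofs

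Under (2.1),

$$u=\bar b+e,\qquad e\sim N(0,v_0^2K^+),\qquad R/v_0^2\sim\chi^2_{N-d},\tag{B.1}$$

and $b$, $e$ and $R$ are independent. For an ML estimator, Lemma 2 shows that $(\hat D,\tilde b)$ minimizes

$$\Phi(D,x)=\Lambda(D)+\hat v^{-2}\{\|x-u\|_K^2+\pi_D(x)\}.$$

Write $r_+=\sum_hr_h$ and $C_0=2/c$. By (A.1), for every $z$,

$$\sum_h\Psi(\hat D_h,\tilde b^h;z^h)\le C_0\{Q(\hat D)+\|u-z\|_K^2\}.\tag{B.2}$$

### B.1. Proof of Theorem 1

*Step 1: bounds on $\hat v^2$.* This step does not use (3.1). By Lemma 3 and (B.1),

$$\Lambda(S)\le r_+\mathcal T+O_p(1),\qquad\pi_S(\bar b)=mr_+,\qquad\|e\|_K^2=O_p(q).\tag{B.3}$$

Since $\mathcal T\le N$ and $q\le N$, equation (A.2) gives

$$N\log\hat v^2+N\le F(\hat D,\hat v^2)\le F(S,1)=O_p(N).$$

Thus $\hat v^2=O_p(1)$. Also $\hat v^2\ge R/N$. Hence there is a constant $v_*>0$ such that $\hat v\ge v_*$ with probability tending to one.

*Step 2: a global comparison.* Fix $M\ge1$. Suppose that $2C_0\hat v^2\le M$ and that $\varsigma_{r_h}(z^h)\ge1/M$ for all active $h$. Apply Lemma 4(iv) to the active blocks and to $g$, and use $\Lambda_c\ge0$ for the others. With (B.2), this gives, for large $N$,

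$$\Lambda(\hat D)\ge r_+\mathcal T+\log\{1+ct_1\lambda_{r+1}(\hat D_g)\}-\frac{Q(\hat D)+\|u-z\|_K^2}{2\hat v^2}-M'',$$

where $M''$ does not depend on $N$ or $z$. For any $D^*\in\mathcal C$ we have $\Phi(\hat D,\tilde b)\le\Phi(D^*,z)$. Therefore

$$
\begin{aligned}
&\frac{Q(\hat D)}{2\hat v^2}+\log\{1+ct_1\lambda_{r+1}(\hat D_g)\}\\
&\qquad\le\Lambda(D^*)-r_+\mathcal T+\frac{\tfrac32\|u-z\|_K^2+\pi_{D^*}(z)}{\hat v^2}+M''.
\end{aligned}
\tag{B.4}
$$

Take $(D^*,z)=(S,\bar b)$. For $M$ large, the two suppositions hold with probability arbitrarily close to one. Hence (B.3) gives $Q(\hat D)=O_p(q)$. Part (i) follows from (A.2) and (B.1).

*Step 3: a comparison within block $g$.* Let $\zeta=\tilde b-u$. By (A.1), Step 2 and $q\rho_g^2=O(1)$,

$$\rho_g\|\zeta^{-g}\|_K=O_p(1).$$

The linear map $\gamma\mapsto K^{1/2}\{(K^+)^{1/2}\gamma\}^g$ has rank at most $mq_g$. By (A.1), its norm is at most $(C/c)^{1/2}$. Thus $\mathrm E\|e^g\|_K^2\le v_0^2mq_gC/c$. It follows that

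$$
\begin{aligned}
\|\zeta\|_K^2-\|\zeta^{-g}-e^g\|_K^2
&=\|\zeta^g\|_K^2-\|e^g\|_K^2+2\langle\zeta^g+e^g,\zeta^{-g}\rangle_K\\
&\ge\tfrac12\|\zeta^g\|_K^2-O_p(1).
\end{aligned}
$$

Replace $(\hat D_g,\tilde b^g)$ by $(S_g,\bar b^g)$ and leave the other blocks unchanged. This cannot decrease $\Phi$. By Lemma 3 and the last display,

$$\Lambda_c(\hat D_g)+\hat v^{-2}\{\tfrac12\|\zeta^g\|_K^2+\pi_{\hat D_g}(\tilde b^g)\}\le\Lambda_C(S_g)+O_p(1)\le r\mathcal T+O_p(1).$$

Let $\hat\Psi=\Psi(\hat D_g,\tilde b^g;\bar b^g)$. Then $\hat\Psi\le C_0\{\|\zeta^g\|_K^2+\|e^g\|_K^2+\pi_{\hat D_g}(\tilde b^g)\}$, so

$$\Lambda_c(\hat D_g)+\hat\Psi/(2C_0\hat v^2)\le r\mathcal T+O_p(1).$$

Apply Lemma 4(iv) on the event that $4C_0\hat v^2\le M$ and, if $r\ge1$, $\varsigma_r(\bar b^g)\ge1/M$. As $M$ may be taken arbitrarily large, we obtain

$$\hat\Psi=O_p(1),\qquad\|\zeta^g\|_K=O_p(1),\qquad\lambda_{r+1}(\hat D_g)=O_p(1/t_1).\tag{B.5}$$

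This proves the first assertion of (iv).

*Step 4: parts (ii) and (iii).* Both $\tilde b^g$ and $\bar b^g$ lie in $\mathcal N^\perp$. Thus (A.1) and (B.5) give $|\tilde b^g-\bar b^g|=O_p(t_m^{-1/2})$, and (A.4) proves (ii).

If $r=0$, part (iii) follows from (B.5). Otherwise, apply Lemma 4(iii) with $k=r$ and $z=\bar b^g$. Since $\Pi\xi=0$, it gives $|\hat\Pi\xi|^2=O_p(1/\tau_r)$. Hence

$$\xi'\hat\Sigma_g\xi\le\lambda_1(\hat\Sigma_g)|\hat\Pi\xi|^2+\lambda_{r+1}(\hat\Sigma_g)=O_p(1/\tau_r).$$

*Step 5: the rank.* If $x$ is supported on row $i$ of block $g$, then

$$|x'w|=|\langle x,\zeta\rangle_K|\le(Ct_i)^{1/2}|x|\,(\|\zeta^g\|_K+\rho_g\|\zeta^{-g}\|_K).$$

So row $i$ of $w^g$ is $O_p(t_i^{1/2})$. Since $A_g'w^g=0$, we can write $w^g=L'\omega$. Row $j$ of $\omega$ is row $k_j$ of $w^g$, and therefore $|\omega_j|=O_p(\tau_j^{1/2})$.

Next, $\hat DW_i=I-G_i^{-1}W_i$ has norm at most $1+C/c$, because $W_i\preceq G_i$. By (A.3),

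$$\sum_j(L\tilde b^g)_j\,\omega_j'=\tilde b^{g\prime}w^g=\hat D_gw^{g\prime}w^g=\hat v^2\sum_i(\hat DW_i)_{gg}=O_p(1).$$

The terms with $j>r$ are $O_p(\tau_{r+1}^{1/2})$. If $r\ge1$, Step 4 gives $1/\varsigma_r(\tilde b^g)=O_p(1)$. Solving the last display for the first $r$ rows of $\omega$ shows that they too are $O_p(\tau_{r+1}^{1/2})$. In all cases,

$$|w^g|^2=O_p(\tau_{r+1}).\tag{B.6}$$

Suppose that $\lambda=\lambda_{r+1}(\hat D_g)>0$, with unit eigenvector $f$. Then $\Delta_gf=0$ by (A.3). Since $W_1\succeq\{\hat D+(ct_1)^{-1}I\}^{-1}$,

$$|w^gf|^2=\hat v^2\sum_if'(W_i)_{gg}f\ge\frac{\hat v^2t_1}{t_1\lambda+1/c}.$$

By (B.5) and (B.6), on this event $t_1/\tau_{r+1}$ is at most a random variable that is $O_p(1)$. If $t_1/\tau_{r+1}\to\infty$, the event therefore has probability tending to zero. Part (ii) shows that the rank is at least $r$ with probability tending to one. ∎

### B.2. Proof of Theorem 2

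*Part (i).* Sufficiency follows from Theorem 1(ii). For necessity, fix an active block $h$ and write $\tau=\tau_{h,r_h}$. Let $\Pi$ project onto the span of the first $r_h-1$ rows of $Lb^h$.

Define $(D^*,z)$ to agree with $(S,\bar b)$ outside block $h$, and set $D_h^*=\Pi$ and $z^h=\bar b^h\Pi$. The first $r_h-1$ rows of $L(z^h-\bar b^h)$ vanish. By Lemma 4(i),

$$\|z-\bar b\|_K^2\le C\tau|Lb^h|^2.$$

Moreover, $\Lambda(D^*)\le(r_+-1)\mathcal T+O_p(1)$, while $\pi_{D^*}(z)$ and $\|e\|_K$ are $O_p(1)$.

Let $\lambda_*=\min_{j\text{ active}}\lambda_{r_j}(\hat D_j)$. Lemma 3 gives $\Phi(\hat D,\tilde b)\ge r_+\mathcal T+mr_+\log(c\lambda_*)$, with $\log0=-\infty$. Compare this with $\Phi(D^*,z)$, using Step 1 and $\mathcal T\ge\log t_1$. With probability tending to one,

$$mr_+\log(c\lambda_*)\le-\log t_1+2Cv_*^{-2}\tau|Lb^h|^2+O_p(1).\tag{B.7}$$

If $(\log t_1)/\tau\to\infty$, then $\lambda_*\to0$ in probability. The same holds for $\hat v^2\lambda_*$, which proves the second assertion.

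If (3.1) fails, then $\log t_1\ge\delta\tau$ along a subsequence, for some $h$ and some $\delta>0$. The event $2Cv_*^{-2}|Lb^h|^2\le\delta/2$ has a fixed positive probability. On this event, (B.7) forces $\hat v^2\lambda_*\to0$ in probability. But $\min_{j\text{ active}}\lambda_{r_j}(S_j)>0$ almost surely. By the portmanteau theorem, $\hat\Sigma$ cannot converge in distribution to $S$.

*A construction for (ii) and (iii).* Choose $M_0$ so that the event

$$\mathcal E_0=\{|b|\le M_0,\ \varsigma_{r_h}(\bar b^h)\ge2/M_0\text{ for all active }h\}$$

has positive probability. Let $\theta\ge2$ be a fixed number. Below, $C_1$ denotes positive constants that depend on neither $\theta$ nor $N$. Inequalities hold for $N$ beyond a threshold that may depend on $\theta$.

We shall construct a measurable $z=z(b)$ that agrees with $\bar b$ outside block $g$. On $\mathcal E_0$ it will satisfy $\|z-\bar b\|_K\le C_1\theta$, and $|z-\bar b|\to0$ uniformly. Define

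$$\mathcal E_\theta=\mathcal E_0\cap\{\|u-z\|_K\le1\}\cap\{v_*^2\le\hat v^2\le2v_0^2\}.$$

The vector $K^{1/2}e/v_0$ is standard normal on a space of fixed dimension and is independent of $b$. Given $b\in\mathcal E_0$, the second event asks this vector to lie in a ball of fixed radius with a bounded center. The third event has probability tending to one, by Theorem 1(i). Hence $\liminf\mathrm P(\mathcal E_\theta)>0$. On $\mathcal E_\theta$, inequality (B.4) applies with a constant independent of $\theta$.

*Part (ii).* Let $B=B_r(\bar b^g)$, $f=B^+(0,\dots,0,1)'$ and $\delta=\theta\tau_r^{-1/2}$. Put

$$z^g=\bar b^g(I+\delta f\xi').$$

We have $|f|\le M_0$, and the first $r-1$ rows of $L(z^g-\bar b^g)$ vanish. Lemma 4(i) therefore gives $\|z-\bar b\|_K\le C_1\theta$, as required.

Take $D_h^*=z^{h\prime}z^h/m$, which has rank $r_h$, for every $h$. Then $\pi_{D^*}(z)=mr_+$ and $\Lambda(D^*)\le r_+\mathcal T+C_1$. On $\mathcal E_\theta$, (B.4) and (B.2) give

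$$\Psi(\hat D_g,\tilde b^g;z^g)\le C_1,\qquad\lambda_{r+1}(\hat D_g)\le C_1/t_1.$$

Lemma 4(ii)–(iii), with $k=r$, yields $\lambda_r(\hat D_g)\ge1/C_1$ and $\|\Pi-\hat\Pi\|\le C_1\tau_r^{-1/2}$. Row $r$ of $B_r(z^g)$ is row $r$ of $B$ plus $\delta\xi'$, and $B\xi=0$. Thus $|\Pi\xi|\ge\delta/C_1$. Consequently,

$$\tau_r\,\xi'\hat\Sigma_g\xi\ge\hat v^2\lambda_r(\hat D_g)\,\tau_r|\hat\Pi\xi|^2\ge C_1^{-1}(\theta/C_1-C_1)_+^2.$$

This exceeds any given $M$ when $\theta$ is large.

*Part (iii).* Since $r<q_g$, we can choose measurably a unit vector $f$ orthogonal to the range of $S_g$. Let $\delta=\theta\tau_{r+1}^{-1/2}$, and obtain $z^g$ by adding $\delta f'$ to row $k_{r+1}$ of $\bar b^g$. Then $\|z-\bar b\|_K\le C^{1/2}\theta$.

Let $D^*$ be $S$ with $\delta^2ff'$ added to block $g$. We have $\pi_{D^*}(z)=mr_++1$. Since $t_1=O(\tau_{r+1})$,

$$\Lambda(D^*)\le r_+\mathcal T+C_1+m\log(1+Ct_1\delta^2)\le r_+\mathcal T+C_1\log\theta.$$

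By (B.4) and (B.2), $\Psi(\hat D_g,\tilde b^g;z^g)\le C_1\log\theta$ on $\mathcal E_\theta$.

If $r\ge1$, row $r+1$ of $L\bar b^g$ equals $\gamma'B$, where $B=B_r(\bar b^g)$ and $|\gamma|\le C_1$. Thus

$$B_{r+1}(z^g)=\begin{pmatrix}I&0\\\gamma'&1\end{pmatrix}\begin{pmatrix}B\\\delta f'\end{pmatrix},\qquad Bf=0.$$

Since $\delta\to0$, this gives $\varsigma_{r+1}(z^g)\ge\delta/C_1$. For $r=0$ the same bound is immediate. Lemma 4(ii), with $k=r+1$, now yields

$$\tau_{r+1}\lambda_{r+1}(\hat D_g)\ge\frac{\theta^2}{C_1\log\theta}-1.$$

As $t_1\ge\tau_{r+1}$ and $\hat v\ge v_*$, taking $\theta$ large proves the first assertion. The equivalence follows by passing to subsequences and using Theorem 1(iv). ∎

### B.3. Proof of Theorem 3

By (A.3) and $W_i\preceq G_i$, we have $w^{h\prime}w^h\preceq\hat v^2mCt_1I$. This matrix has rank at most $m_h$, so

$$|w^h|^2\le\hat v^2m\,m_hCt_1.\tag{B.8}$$

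Both $u$ and $\tilde b$ lie in $\mathcal N^\perp$, so $u-\tilde b=K^+w$. Hence

$$m^{-1/2}|u^g-\tilde b^g|\le m^{-1/2}\sum_h\|(K^+)_{gh}\|\,|w^h|\le\hat v\kappa_g(Ct_1)^{1/2}/t_m.$$

By (A.4),
$$0\le(\xi'\hat\Sigma_g\xi)^{1/2}-m^{-1/2}|\tilde b^g\xi|\le\hat v(ct_m)^{-1/2}.$$
These two bounds prove (3.2).

The matrix $\sum_i(W_i)_{hh}$ is nonsingular. Thus $\Delta_h\hat D_h=0$ implies $\operatorname{rank}\hat D_h\le m_h$. Using (A.3) and $\hat D^{1/2}W_i\hat D^{1/2}\preceq I$, we obtain

$$\pi_{\hat D}(\tilde b)=\sum_iw_i'\hat Dw_i=\hat v^2\sum_i\operatorname{tr}(\hat DW_i)\le\hat v^2mq_*.$$

By (A.1) and (B.8), $\|u-\tilde b\|_K^2=w'K^+w\le\hat v^2mq_*Ct_1/(ct_m)$. Adding these bounds and using (A.2) proves (3.3). ∎

### B.4. Proofs of Corollary 1 and Theorems 4 and 5

Under (3.4), inequality (3.3) gives, for large $N$,

$$R/N\le\hat v^2\le(R/N)\{1+O(mq_*/N)\}\le2R/N.\tag{B.9}$$

Also, $e=K^+Z'(I-\Pi_X)\epsilon$ satisfies $\mathrm E|e^g\xi|^2\le mv_0^2/(ct_m)$, by (A.1).

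For Corollary 1, note that $u=\bar b+e$ and $\xi'S_g\xi=|\bar b^g\xi|^2/m$. By (B.9), $\mathrm E\hat v^2\le2v_0^2$. The result now follows from (3.2).

For Theorem 4, either set of assumptions gives

$$(m\hat\sigma^2/\sigma^2)^{1/2}=(m\,\xi'S_g\xi/\sigma^2)^{1/2}+o_p(1).$$

The leading term has the chi distribution with $m-s_g$ degrees of freedom. Chi densities are bounded uniformly in the degrees of freedom, so the remainder changes the coverage by $o(1)$.

For Theorem 5, we have $u=u_\mu+e$. Conditionally on $\mu$, the variable $R$ has mean $R_\mu+(N-d)v_0^2$ and variance $4v_0^2R_\mu+2(N-d)v_0^4$. Thus $R=R_\mu+(N-d)v_0^2+O_p(N^{1/2})$. Both assertions follow from (B.9) and (3.2). ∎

## C. Proofs of Auxiliary Lemmas

### C.1. Proof of Lemma 1

Gershgorin's theorem gives (B1). It also shows that the smallest eigenvalue of $X'X$ is at least a constant times $\sum_in_i^\nu$.

Let $T=\operatorname{diag}(t_i)\otimes I_q$, and let $U_k$ consist of the $m$ columns of $ZT^{-1/2}$ that belong to covariate $k$. Then

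$$\|\Pi_XU_k\|^2\le\|(X'X)^{-1}\|\,|X'U_k|^2=O(p\eta^2)=O(\eta).$$

The matrix $U_k'U_l$ is diagonal. Its diagonal entries have exact order one if $k=l$, and are $O(\eta)$ otherwise. Hence $T^{-1/2}KT^{-1/2}=\Omega+E$, where $\Omega$ is diagonal with entries of exact order one, and $\|E_{kl}\|=O(\eta)$ uniformly.

The norm $\max_k\sum_l\|E_{kl}\|$ is therefore $O(q\eta)=o(1)$. It is submultiplicative, and it dominates the spectral norm of the symmetric matrix $E$. This gives $\ker K=\{0\}$ and (B2). A Neumann series in the same norm gives $\kappa_k=O(1)$. Finally,

$$\rho_k^2=O\Big(\sum_l\|E_{kl}\|^2\Big)=O(q\eta^2),\qquad d\le p+mq=o(N).\qquad∎$$

### C.2. Proof of Lemma 2

For any vector $a$, the ridge regression identity states that

$$\min_x\{|a-Zx|^2+\pi_D(x)\}=a'H^{-1}a.$$

The minimizer is $x=(I\otimes D)Z'H^{-1}a$, and its residual is $H^{-1}a$. Take $a=y-X\beta$ and minimize over $\beta$ as well. Since $\min_\beta|y-X\beta-Zx|^2=R+\|x-u\|_K^2$, the first assertion follows.

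At the joint minimizer,

$$H^{-1}(y-X\hat\beta)=y-X\hat\beta-Z\tilde b=(I-\Pi_X)(y-Z\tilde b).$$

Multiplying by $Z'$ gives $w=Z'H^{-1}(y-X\hat\beta)$, and hence $\tilde b^g=w^g\hat D_g$. Since $w$ lies in the range of $K$, we have $A_g'w^g=0$. Therefore $A_g'\tilde b^g=0$ as well.

Differentiating $F$ in $v^2$ gives (A.2). The gradient of $F$ in $D_g$ is $\Delta_g$. Stationarity means that $\operatorname{tr}\{\Delta_g(D_g-\hat D_g)\}\ge0$ for all $D_g\succeq0$. This implies $\Delta_g\succeq0$ and $\operatorname{tr}(\Delta_g\hat D_g)=0$, which gives (A.3).

Let

$$V_i=\hat D-\hat DW_i\hat D=G_i^{-1}-G_i^{-1}W_iG_i^{-1}.$$

The first expression shows that $V_i\succeq0$, and the second shows that $V_i\preceq G_i^{-1}$. The equation $\hat D_g\Delta_g\hat D_g=0$ is the EM fixed-point equation

$$m\hat\Sigma_g=\tilde b^{g\prime}\tilde b^g+\hat v^2\sum_i(V_i)_{gg}.$$

With (B1), this proves (A.4). ∎

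### C.3. Proof of Lemma 3

Let $G_i^0$ be the $gg$ block of $(D^0+G_i^{-1})^{-1}$. The matrix determinant lemma gives

$$\frac{\det(I+DG_i)}{\det(I+D^0G_i)}=\det(I+D_gG_i^0).$$

By (B1),

$$\{D^0+(ct_i)^{-1}I\}^{-1}\preceq(D^0+G_i^{-1})^{-1}\preceq\{D^0+(Ct_i)^{-1}I\}^{-1}.$$

Taking $gg$ blocks yields $ct_iI\preceq G_i^0\preceq Ct_iI$, which proves the first assertion. Removing the blocks one at a time proves the second. ∎

### C.4. Proof of Lemma 4

*(i)* The pivot rows of $A$ are linearly independent. Choose $\Gamma$ so that $x-A\Gamma$ vanishes at the pivots. Its row $k_j$ is then $(Lx)_j$, which gives the first inequality.

For any $\Gamma$ we have $Lx=L(x-A\Gamma)$. Row $j$ of $L$ involves only indices $i\le k_j$, for which $t_i\ge\tau_j$. By the Cauchy–Schwarz inequality,

$$\tau_j|(Lx)_j|^2\le|L_{j\cdot}|^2\sum_it_i|(x-A\Gamma)_i|^2.$$

Sum over $j$ and minimize over $\Gamma$.

*(ii)* Write $x=\Xi D^{1/2}$ with $|\Xi|^2=\pi_D(x)$. Then

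$$\varsigma_k(x)\le|L|\{\pi_D(x)\lambda_k(D)\}^{1/2}.$$

By (i),

$$\|B_k(z)-B_k(x)\|\le|L|\tau_k^{-1/2}\|x-z\|_t.\tag{C.1}$$

The sum of these two bounds is at least $\varsigma_k(z)$. The Cauchy–Schwarz inequality finishes the proof.

*(iii)* The same factorization gives

$$\|B_k(x)(I-\hat\Pi)\|\le|L|\{\pi_D(x)\lambda_{k+1}(D)\}^{1/2}.$$

Together with (C.1) and the Cauchy–Schwarz inequality, this yields

$$\|B_k(z)(I-\hat\Pi)\|^2\le|L|^2\{\lambda_{k+1}(D)+1/\tau_k\}\Psi.$$

Now $\Pi=B_k(z)^+B_k(z)$ and $\|B_k(z)^+\|=1/\varsigma_k(z)$. Orthogonal projectors of equal rank satisfy $\|\Pi-\hat\Pi\|=\|\Pi(I-\hat\Pi)\|$ [7]. The assertion follows.

*(iv)* The case $r=0$ is immediate. Let $r\ge1$ and $\lambda=\lambda_r(D)$. Since $1+ct_i\lambda\ge ct_i(\lambda+1/t_1)$,

$$\Lambda_c(D)\ge r\mathcal T+rm\log c+rm\log(\lambda+1/t_1)+\log\{1+ct_1\lambda_{r+1}(D)\}.$$

By (ii), $\Psi/M\ge rm\delta/(\lambda+1/\tau_r)$, where $\delta=(rmM^3|L|^2)^{-1}$. It remains to bound

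$$\varphi(\lambda)=\log(\lambda+1/t_1)+\frac{\delta}{\lambda+1/\tau_r}$$

from below, uniformly in $\lambda\ge0$.

If $\lambda\le1/\tau_r$, then $\varphi(\lambda)\ge-\log t_1+\delta\tau_r/2$. By (3.1), this is nonnegative for large $N$. If $\lambda>1/\tau_r$, then

$$\varphi(\lambda)\ge\log\lambda+\frac{\delta}{2\lambda}\ge1+\log(\delta/2).\qquad∎$$
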